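# Chance-constrained Lot-sizing with Log-concave Demand: Doubly Exponential Dependence on the Accuracy Is Sufficient and, under Randomized ETH, Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A production plan must be fixed in advance and must avoid all shortages over $T$ periods with probability at least $1-\varepsilon$. We study this problem with setup, production and expected holding costs, no capacities, $\varepsilon\le 1/4$, and nonnegative, jointly log-concave demand. The demand may be deterministic in a first stage, may have arbitrary correlations, and is accessed only through samples. We give a randomized algorithm that keeps the service level and finds a plan within a factor $1+\delta$ of the optimum in $2^{2^{\mathrm{poly}(1/(\delta\varepsilon))}}\,\mathrm{poly}(T)$ operations. We also show that the ratio $1+c/\log T$ is NP-hard to achieve, and that the randomized Exponential Time Hypothesis (ETH) excludes running time $2^{2^{c/\delta}}\,\mathrm{poly}(T)$. Under that hypothesis and for fixed $\varepsilon\le1/4$, the best polynomial-time ratio is therefore $1+(\log\log T)^{-\Theta(1)}$.

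## 1. Introduction

Lot-sizing balances the cost of setups against the cost of inventory. Wagner and Whitin (1958) solve the deterministic uncapacitated problem by dynamic programming, Wagelmans et al. (1992) accelerate their method, and Barany et al. (1984) describe the convex hull.

Under random demand, Beraldi and Ruszczyński (2002) require a plan to cover the whole horizon with a prescribed probability. Liu and Küçükyavuz (2018) and Zhang et al. (2023) develop strong formulations of this joint chance-constrained model for finitely many scenarios. Luedtke et al. (2010) show that linear programs with such a constraint are NP-hard. For log-concave distributions, which include uniform laws on convex bodies and normal laws truncated to convex sets, Prékopa (1971) shows that the constraint is convex. Setup costs still make the problem nonconvex. Gicquel and Cheng (2018) handle setups and random demand by partial sampling and integer programming.

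Zhang, Gao and Ahmed (2019) introduce a two-stage model whose first-stage demands are known. Under a modified Wagner–Whitin condition, they prove that fixing the set $S$ of satisfied scenarios leaves a linear program, the $S$-subproblem. Enumerating $S$ takes time exponential in the number $m$ of scenarios, and they ask for a better algorithm built from these subproblems.

We take up this question when the scenarios are samples of a nonnegative log-concave demand and holding cost is charged on all outcomes.

- For $\varepsilon\le1/4$, a number of $S$-subproblems independent of both $m$ and $T$ suffices to find, with probability $0.9$, a $(1+\delta)$-optimal plan that satisfies the true chance constraint. This number is doubly exponential in a polynomial of $1/(\delta\varepsilon)$ (Theorem 1). No Wagner–Whitin condition is needed.
- Under randomized ETH, every algorithm that is polynomial in $T$ needs doubly exponential dependence on $1/\delta$, even without production costs (Theorem 2).

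The two bounds differ in the degree of the inner polynomial. The algorithm is a complexity result and is not meant for practical use.

The main difficulty is to learn which outcomes an unknown optimal plan gives up. For Gaussian vectors, De et al. (2024) show that a maximum of many linear forms is close to a maximum of boundedly many shifted ones, and Nadimpalli (2026) obtains the optimal number. Such a statement alone would leave us enumerating the relevant periods, which puts a function of $\delta$ in the exponent of $T$. We prove a log-concave version in which the periods are drawn from a prescribed distribution, and we obtain that distribution from a dual linear program.

Several ingredients have precedents. Controlling an interpolation by the Brascamp–Lieb inequality appears in Delalande and Mérigot (2023) and, to our knowledge, in Nadimpalli's argument. Abbasi et al. (2023) sample violated constraints to obtain approximation schemes for clustering. Our rounding combines the filtering of Lin and Vitter (1992) with dynamic programming prices, as in Wagelmans et al. (1992). Our lower bound encodes the minimum-entropy set cover problem of Halperin and Karp (2005).

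Section 2 states the model. Section 3.1 approximates the shortage event, and Section 3.2 studies the $S$-subproblem and its relaxation. Section 4 gives the algorithm and Section 5 the lower bound. The proofs for Section 3.1 are in the Appendix.

## 2. Mathematical Formulation

Let $D_t$ be the cumulative demand through period $t$, with mean $\mu_t$ and standard deviation $\sigma_t$. A *plan* is a vector $X$ of cumulative production levels with $0=X_0\le X_1\le\dots\le X_T$. The unit production, setup and holding costs are $\alpha_t,\beta_t,h_t\ge0$. We assume $h_T>0$, only so that an optimum exists. Put

$$\mathrm{cost}(X)=\sum_{t=1}^T\Big[\beta_t\mathbf 1\{X_t>X_{t-1}\}+\alpha_t(X_t-X_{t-1})+h_t\,\mathbb E(X_t-D_t)^+\Big].$$

For any vector $X$, let $R(X)=\mathbb P(D_t>X_t\text{ for some }t)$. The problem is

$$\mathrm{OPT}=\min\{\mathrm{cost}(X): X\text{ a plan},\ R(X)\le\varepsilon\}.\tag{1}$$

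**Assumption 1.** The period demands are nonnegative, and their joint law has a log-concave density on the affine hull of its support.

The algorithm may draw independent copies of $D$. We count samples, arithmetic operations, comparisons and exponentials, and Remark 2 treats finite precision. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Remark 1.** Assumption 1 allows the first $p$ demands to be deterministic, which gives the two-stage structure of Zhang et al. (2019). Our holding cost follows Liu and Küçükyavuz (2018). Zhang et al. (2019) charge it only on the selected scenarios.

Affine images of log-concave vectors are log-concave. We use three further standard facts.

**(F1)** A real log-concave variable $W$ with standard deviation $\sigma>0$ has density at most $1/\sigma$. It satisfies $\mathbb P(W\ge\mathbb EW)\ge1/e$ and $\mathbb E e^{|W-\mathbb EW|/(C\sigma)}\le2$ (Lovász and Vempala 2007, Section 5).

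**(F2)** If $Z$ is log-concave and $f$ is convex, then $s\mapsto\mathbb P(f(Z)\le s)$ is log-concave (Prékopa 1971).

**(F3)** Let a probability measure be proportional to $e^{-V}$ times a log-concave probability measure, with $V\ge0$ smooth and convex. Let $u,q$ be bounded and smooth, with $q\ge0$ and $(\nabla u\cdot w)^2\le q\;w^\top\nabla^2V\,w$ everywhere for all $w$. Then $\operatorname{Var}u\le\mathbb Eq$ (Brascamp and Lieb 1976).

This form of (F3) follows from the strictly convex one. Convolve the log-concave measure with a small Gaussian, add a small quadratic to $V$, and pass to the weak limit.

## 3. Sparse Approximation and Sampled Formulation

### 3.1. Approximating the Shortage Event

We first show that a maximum can be replaced by a soft maximum, with an error independent of the number of terms, provided that the intercepts may move.

**Proposition 1.** *Let $Z$ be log-concave and $f(z)=\max_{i\le n}(a_i\cdot z+b_i)$. Let $M>0$ satisfy $\mathbb E\max_i a_i\cdot(Z-\mathbb EZ)\le M$. For every $\tau>0$ there are $c_1,\dots,c_n$ with*
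$$\Big\|f(Z)-\tau\log\sum_i e^{(a_i\cdot Z+c_i)/\tau}\Big\|_{L^2}\le5\sqrt{M\tau}.$$

Call a log-concave vector $Z\in\mathbb R^T$ *normalized* if $|\mathbb EZ_t|\le1$ and $\operatorname{Var}Z_t\le400$ for all $t$, and $\mathbb P(\max_tZ_t\le1)\ge1/2$.

**Proposition 2.** *Let $Z$ be normalized.*

*(a) $\mathbb E(\max_tZ_t)^2\le C$.*

*(b) Let $\rho\in(0,1)$, $\tau=\rho^2$ and $k=\lceil4\rho^{-2}e^{\rho^{-3}}\rceil$. Let $\varphi$ be a finite-valued supremum of affine functions whose slopes lie in a set $Q$ of probability vectors. Then there are $q_1,\dots,q_k\in Q$ and $\kappa\in\mathbb R$ with*
$$\mathbb E\Big|\varphi(Z)-\kappa-\tau\log\frac1k\sum_{j=1}^ke^{q_j\cdot Z/\tau}\Big|\le C\rho.$$

In the application, $Z$ is scaled by the unknown optimal safety stocks, and the algorithm sees only a differently scaled vector $Y$. For a list of periods $\mathbf t=(t_1,\dots,t_N)$, let $\mathcal H(\mathbf t)$ consist of the events

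$$\Big\{\sum_{j=1}^k\exp\Big(w_{j0}+\sum_{i=1}^Nw_{ji}Y_{t_i}\Big)>1\Big\},\tag{2}$$

where every coefficient is a multiple of $1/N$ in $[-N,N]$. There are at most $K=(2N^2+1)^{k(N+1)}$ such events.

**Proposition 3.** *For $\gamma,\eta\in(0,1/2]$ there are explicit integers $k,N\le\exp((\gamma\eta)^{-C})$ with the following property. Let $Z$ be normalized, with $Z_t=r_tY_t$ for constants $0\le r_t\le40$ and with $\mathbb E|Y_t|\le6$. Let $\nu$ be any probability distribution on the periods.*

*Then there is a set $U$ of periods with $\nu(U)\ge1-\eta$ for which the following holds. If $t_1,\dots,t_N$ are drawn independently from $\nu$, then with probability at least $1-\eta/100$ some $H\in\mathcal H(\mathbf t)$ satisfies*
$$\mathbb P\big(H\cap\{\max_tZ_t\le1\}\big)+\mathbb P\big(\{\max_{t\in U}Z_t>1+\gamma\}\setminus H\big)\le\eta^2.\tag{3}$$

### 3.2. The $S$-subproblem and Its Relaxation

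From now until the end of Section 4, let $\varepsilon\le1/4$ and $\gamma\le1/10$.

Draw a preliminary sample of size $n_0=\lceil CT^2/\gamma^2\rceil$. Let $F_t$ and $\hat F_t$ be the true and empirical distribution functions of $D_t$. By (F1),
$$\mathbb E\int|\hat F_t-F_t|\le\int\sqrt{F_t(1-F_t)/n_0}\le C\sigma_t/\sqrt{n_0}.$$
Markov's inequality and a union bound show that, with probability at least $0.99$,

$$\int|\hat F_t-F_t|\le\gamma\sigma_t/100\qquad\text{for all }t.\tag{4}$$

We fix a sample satisfying (4). The empirical mean of any 1-Lipschitz function of $D_t$ is then within $\gamma\sigma_t/100$ of its true mean.

Let $\hat\mu_t$, $\hat\sigma_t$ and $g_t(u)$ be the empirical means of $D_t$, $|D_t-\hat\mu_t|$ and $h_t(u-D_t)^+$, respectively. The density bound in (F1) gives $\mathbb E|D_t-\hat\mu_t|\ge\sigma_t/4$, so $\sigma_t/5\le\hat\sigma_t\le2\sigma_t$. Let $\widehat{\mathrm{cost}}$ be the cost with holding terms $g_t(X_t)$. Define
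$$Y_t=\frac{D_t-\hat\mu_t}{\hat\sigma_t},\qquad Z_t^X=\frac{D_t-\hat\mu_t}{X_t-\hat\mu_t},$$
and set both to $0$ when $\sigma_t=0$. Then $\mathbb E|Y_t|\le6$.

**Proposition 4.** *(a) If $R(X)\le0.3$, then $X_t\ge\hat\mu_t+\sigma_t/20$ for all $t$, and $Z^X$ is normalized.*

*(b) Every plan satisfies $|\widehat{\mathrm{cost}}(X)-\mathrm{cost}(X)|\le\gamma\,\mathrm{OPT}$.*

*(c) There is an absolute constant $c_0\in(0,0.1]$ such that $R(X)\le\varepsilon+c_0\gamma\varepsilon^{3/2}$ implies $R(\hat\mu+(1+\gamma)(X-\hat\mu))\le\varepsilon$.*

*(d) For a plan $X\ge\hat\mu$ and $\theta\ge0$, put $X'=\hat\mu+(1+\theta)(X-\hat\mu)$ and $X^{(\theta)}_t=\min_{s\ge t}X'_s$. Then $X^{(\theta)}$ is a plan, $R(X^{(\theta)})=R(X')$, and $\widehat{\mathrm{cost}}(X^{(\theta)})\le(1+\theta)\widehat{\mathrm{cost}}(X)$.*

*Proof.* (a) Since $1/e-1/15>0.3$, (F1) gives $X_t\ge\mu_t+\sigma_t/15$. Both claims now follow from (4).

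(b) Apply the last inequality to an optimal plan. Jensen's inequality gives $\mathrm{OPT}\ge\sum_th_t\sigma_t/15$, and (4) completes the argument.

(c) Let $F(s)=\mathbb P(\max_tZ^X_t\le s)$. By Proposition 2(a), $F(1+L)\ge1-\varepsilon/2$ for $L=C/\sqrt\varepsilon\ge1$. By (F2),
$$\log F(1+\gamma)\ge\Big(1-\frac\gamma L\Big)\log F(1)+\frac\gamma L\log F(1+L)\ge\log(1-\varepsilon)-2c_0\gamma\varepsilon^{3/2}+\frac{\gamma\varepsilon}{2L}.$$
This is at least $\log(1-\varepsilon)$ when $c_0$ is small.

(d) As $D$ is nondecreasing, $D\le X'$ if and only if $D\le X^{(\theta)}$. As $\hat\mu$ is nonnegative and nondecreasing,
$$0\le X^{(\theta)}_t-X^{(\theta)}_{t-1}\le(X'_t-X'_{t-1})^+\le(1+\theta)(X_t-X_{t-1}).$$
So no setup is added, and production cost grows by a factor of at most $1+\theta$. Finally, $g_t(X^{(\theta)}_t)\le g_t(X_t)+\theta h_t(X_t-\hat\mu_t)\le(1+\theta)g_t(X_t)$ by Jensen's inequality. ∎

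Now take scenarios $D^1,\dots,D^m$ and shrink them toward the mean:
$$\tilde D^j=\hat\mu+(D^j-\hat\mu)/(1+\gamma).$$
These vectors are nonnegative and nondecreasing. For $S\subseteq\{1,\dots,m\}$, the *$S$-subproblem* minimizes $\widehat{\mathrm{cost}}(X)$ over plans with $X\ge\tilde D^j$ for all $j\in S$. Write $\mathrm{opt}(S)$ for its value.

Let $\mathcal L$ consist of $0$ and all entries of the preliminary sample and of the $\tilde D^j$. A *grid plan* has all its entries in $\mathcal L$.

Any plan can be turned into a grid plan without raising $\widehat{\mathrm{cost}}$ or losing an inequality $X_t\ge\ell$ with $\ell\in\mathcal L$. To see this, take a maximal run of equal entries outside $\mathcal L$. The cost is affine in its level until that level meets $\mathcal L$ or a neighboring run, where the cost can only drop. Move the run in a direction that does not increase the cost, choosing downward for a last run above $\max\mathcal L$. Each move reduces the number of runs outside $\mathcal L$.

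Grid plans are paths in a layered network with nodes $(t,\ell)$, and their cost is a sum of arc costs. Thus the $S$-subproblem is a shortest path problem, and a unit flow is a distribution $\Pi$ over grid plans. Given $\eta>0$, consider the linear program in the flow and free variables $z_j$:

$$\mathrm{LR}(S):\quad\min\ \mathbb E_\Pi\,\widehat{\mathrm{cost}}(X)\quad\text{s.t.}\quad \Pi(X_t<\tilde D^j_t)\le z_j\ \ (j\in S,\ t\le T),\qquad\sum_{j\in S}z_j\le4\eta m.$$

It is feasible and its constraint matrix has entries $0,\pm1$. Primal and dual optima can therefore be found with polynomially many arithmetic operations (Vavasis and Ye 1996).

Let $\mathrm{val}(S)$ be its value, and let $\lambda_{jt},\lambda_0\ge0$ be optimal multipliers of the displayed constraints. Duality gives $\sum_t\lambda_{jt}=\lambda_0$ for $j\in S$, and

$$\widehat{\mathrm{cost}}(X)+\sum_{j,t}\lambda_{jt}\mathbf 1\{X_t<\tilde D^j_t\}-4\eta m\lambda_0\ge\mathrm{val}(S)\tag{5}$$

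for every grid plan, hence for every plan. When $\lambda_0|S|>0$, define a probability distribution on the periods by $\nu(t)=\sum_j\lambda_{jt}/(\lambda_0|S|)$.

**Proposition 5.** *(a) For an optimal solution of $\mathrm{LR}(S)$, let $S'=\{j\in S:z_j\le\gamma\}$. Then $|S'|\ge|S|-4\eta m/\gamma$ and $\mathrm{opt}(S')\le\mathrm{val}(S)/(1-\gamma)$.*

*(b) Let $X$ be a plan with $\widehat{\mathrm{cost}}(X)<\mathrm{val}(S)$. Then $\lambda_0|S|>0$. For every $U$ with $\nu(U)\ge1-\eta$, at least $3\eta m$ scenarios $j\in S$ have $\tilde D^j_t>X_t$ for some $t\in U$.*

*Proof.* (a) The bound on $|S'|$ holds because every $z_j$ is nonnegative. Let $q_t=\max_{j\in S'}\tilde D^j_t$, with $q_0=0$ and an empty maximum equal to $0$. Then $\Pi(X_t\ge q_t)\ge1-\gamma$ for every $t$.

For $u\le q_T$, let $V(u)$ be the least $\widehat{\mathrm{cost}}$ of a plan with $\min(q_t,u)\le X_t\le u$ for all $t$. Truncating a plan does not raise its cost. Hence $V$ is nondecreasing, $V(0)=0$ and $V(q_T)=\mathrm{opt}(S')$.

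For $q_{i-1}\le u<u'\le q_T$ we have

$$V(u')-V(u)\le A_i(u,u'):=\beta_i+\alpha_i(u'-u)+\sum_{t\ge i}\big(g_t(u')-g_t(u)\big).\tag{6}$$

Indeed, add $u'-u$ units in period $i$ to a plan attaining $V(u)$. The result is admissible for $V(u')$. Convexity of $g_t$ and $X_t\le u$ bound the extra holding cost as stated.

For consecutive levels $\ell<\ell'\le q_T$ of $\mathcal L$, give the slice $(\ell,\ell']$ the price $V(\ell')-V(\ell)\ge0$. Its due date is the first period $d$ with $q_d\ge\ell'$. It is *on time* in a grid plan $X$ if $X_d\ge\ell'$.

The on-time slices produced in period $i$ fill the possibly empty interval $(\max(X_{i-1},q_{i-1}),\min(X_i,q_T)]$. By (6), their total price is at most $A_i(X_{i-1},X_i)$. Summing $A_i(X_{i-1},X_i)$ over the production periods gives $\widehat{\mathrm{cost}}(X)$. Each slice is on time with $\Pi$-probability at least $1-\gamma$, so $\mathrm{val}(S)\ge(1-\gamma)V(q_T)$.

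(b) By (5), the pairs $(j,t)$ violated by $X$ have total weight greater than $4\eta m\lambda_0$. This forces $\lambda_0|S|>0$. Periods outside $U$ carry weight at most $\eta m\lambda_0$, and each scenario carries weight $\lambda_0$. ∎

## 4. A Branching Algorithm

Each node of the search holds a region $\mathcal C$ of demand outcomes that we still try to serve. If serving $\mathcal C$ is too expensive, the dual solution points to periods in which an optimal plan runs short. We sample those periods and branch over the events (2), viewed as sets of demand vectors.

**Algorithm 1.**

*Initialization:*

1. Set $\gamma=\delta/10$ and $1/\eta=\lceil6/(c_0\gamma^2\varepsilon^{3/2})\rceil$. Take $k,N,K$ from Section 3.1, and set $m=\lceil C\eta^{-3}(T+\log K)\rceil$.
2. Draw the preliminary sample. Create a node with region $\mathbb R^T$ and depth $1$.

*Main loop:* for each unprocessed node, with region $\mathcal C$ and depth $r$:

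3. Draw $m$ fresh scenarios. Set $S=\{j:D^j\in\mathcal C\}$, solve $\mathrm{LR}(S)$, and form $S'$.
4. If $|S'|\ge(1-\varepsilon-5\eta/\gamma)m$, record an optimal plan of the $S'$-subproblem.
5. If $r<1/\eta$ and $\lambda_0|S|>0$, draw $t_1,\dots,t_N$ independently from $\nu$. For each $H\in\mathcal H(\mathbf t)$, create a node with region $\mathcal C\setminus H$ and depth $r+1$.

*Output:* $\hat X^{(3\gamma)}$, where $\hat X$ is a recorded plan of least $\widehat{\mathrm{cost}}$.

**Theorem 1.** *Let Assumption 1 hold, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1]$. With probability at least $0.9$, Algorithm 1 returns a plan $X$ with $R(X)\le\varepsilon$ and $\mathrm{cost}(X)\le(1+\delta)\mathrm{OPT}$. It solves at most $2^{2^{(\delta\varepsilon)^{-C}}}$ $S$-subproblems and uses at most $2^{2^{(\delta\varepsilon)^{-C}}}T^C$ operations.*

*Proof.* There are at most $K^{1/\eta}$ nodes, and $\log K\le\exp((\delta\varepsilon)^{-C})$. Each node takes time polynomial in $T$, $m$ and $K$. This gives both counts.

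*Sampling errors.* The orthants $O=\{d:d\le X\}$, with $X\in(\mathbb R\cup\{\infty\})^T$, have VC dimension $T$. A node's region is fixed before its scenarios are drawn. By the inequality of Vapnik and Chervonenkis (1971) and a union bound, the following holds with probability at least $0.99$:

$(\ast)$ At every node and for every $O$, the sample frequencies of $O$, $\mathcal C\cap O$ and $\mathcal C\setminus O$ are within $\eta$ of their probabilities.

We work on the event that (4) and $(\ast)$ hold.

*Feasibility.* If $\hat X$ is recorded, then $X'=\hat\mu+(1+\gamma)(\hat X-\hat\mu)$ dominates $D^j$ for every $j\in S'$. By $(\ast)$,
$$R(X')\le\varepsilon+6\eta/\gamma\le\varepsilon+c_0\gamma\varepsilon^{3/2}.$$
Proposition 4(a) gives $\hat X\ge\hat\mu$. Since $(1+\gamma)^2\le1+3\gamma$, parts (c) and (d) give $R(\hat X^{(3\gamma)})\le\varepsilon$.

*A good branch.* Let $X^*$ be optimal, $Z=Z^{X^*}$ and $A=\{d:d\le X^*\}$. By Proposition 4(a), $Z$ and $Y$ satisfy the hypotheses of Proposition 3. Call a node of depth $r$ *good* if
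$$\mathbb P(\mathcal C)\le1-(r-1)\eta\qquad\text{and}\qquad\mathbb P(A\setminus\mathcal C)\le(r-1)\eta^2.$$
The root is good. Every good node has $\mathbb P(\mathcal C)\ge1-\varepsilon-\eta>\eta$, so its depth is less than $1/\eta$.

Suppose a good node has $\mathrm{val}(S)>\widehat{\mathrm{cost}}(X^*)$. By Proposition 5(b), it branches. Let $U$ be the set that Proposition 3 associates with its distribution $\nu$. The inequality $\tilde D^j_t>X^*_t$ says exactly that $Z_t>1+\gamma$ in scenario $j$. Proposition 5(b) and $(\ast)$ therefore give
$$\mathbb P\big(\mathcal C\cap\{\max_{t\in U}Z_t>1+\gamma\}\big)\ge2\eta.$$

Except with conditional probability $\eta/100$, some $H\in\mathcal H(\mathbf t)$ satisfies (3). Then $\mathbb P(\mathcal C\cap H)\ge2\eta-\eta^2\ge\eta$ and $\mathbb P(A\cap H)\le\eta^2$. So the child $\mathcal C\setminus H$ is good.

We follow good children for fewer than $1/\eta$ steps. Outside an event of probability $0.01$, we reach a good node with $\mathrm{val}(S)\le\widehat{\mathrm{cost}}(X^*)$.

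*Cost.* At that node $|S|\ge(1-\varepsilon-2\eta)m$. By Proposition 5(a), it records a plan with $\widehat{\mathrm{cost}}$ at most $\widehat{\mathrm{cost}}(X^*)/(1-\gamma)$. By Proposition 4(b) and (d), the output costs at most
$$\Big(\frac{(1+3\gamma)(1+\gamma)}{1-\gamma}+\gamma\Big)\mathrm{OPT}\le(1+10\gamma)\mathrm{OPT}.$$
The total failure probability is at most $0.03$. ∎

**Remark 2.** Finite precision suffices. Suppose the costs are rational and the samples are rounded up to multiples of a rational $\Delta$. Suppose also that every deterministic $D_t$ is such a multiple, and that $\Delta\le c\gamma\sigma_t/N^2$ whenever $\sigma_t>0$. Rounding affects the proof in four places.

- Inequality (4) still holds after enlarging the constant in $n_0$.
- The exponents in (2) change by at most $1$. This, and evaluating the sum within a factor $2$, adds only $O(\tau)$ to the error in the proof of Proposition 3.
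- A violation by $X^*$ implies $Z_t>1+0.9\gamma$, so we apply Proposition 3 with margin $0.9\gamma$.
- A vector that covers a rounded scenario also covers the true one.

The bound of Theorem 1 then counts bit operations, up to a factor polynomial in the length of the data.

Taking $\delta=(\log\log T)^{-c}$ for a small absolute $c$ gives the following.

**Corollary 1.** *Under Assumption 1, for fixed $\varepsilon\le1/4$ and large $T$, a randomized polynomial-time algorithm solves (1) within the ratio $1+(\log\log T)^{-c}$.*

## 5. A Doubly Exponential Lower Bound

Randomized ETH asserts that no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{o(N)}$.

We use the following theorem of Petrank (1994). There are constants $B$ and $\zeta>0$ with this property. Given a family of triples on $3n$ elements, each element lying in at most $B$ triples, it is NP-hard to distinguish two cases:

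- **yes:** there are $n$ disjoint triples;
- **no:** there are at most $(1-\zeta)n$ disjoint triples.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold for instances of (1) that satisfy Assumption 1 and have $\alpha=0$, integer costs polynomial in $T$, and an explicit, efficiently samplable demand law.*

*(a) Finding a feasible plan within the ratio $1+c/\log T$ is NP-hard.*

*(b) Under randomized ETH, no algorithm achieves every given ratio $1+\delta$ in time $2^{2^{c/\delta}}\mathrm{poly}(T)$.*

*(c) Under randomized ETH, no polynomial-time algorithm achieves the ratio $1+c/\log\log T$.*

*Proof.* We may assume that $n$ is large and that every element lies in a triple. Put $\Lambda=\lceil2\log n\rceil$ and $\theta=-\log(1-\varepsilon)$.

*Construction.* Give each triple $v$ an independent shock $W_v$ with density proportional to $e^{-x}$ on $[0,\Lambda]$, and let $\bar w$ be its mean. For $0\le x\le\Lambda$,

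$$e^{-x}-e^{-\Lambda}\le\mathbb P(W_v>x)\le e^{-x}.\tag{7}$$

Order the elements. If element $e$ lies in the triples $v_1,\dots,v_q$, where $q=q_e$, create a block of $q$ periods with cumulative demands
$$D_{e,i}=G_e+(i-1)\Lambda+W_{v_i},\qquad G_e=\Lambda\sum_{e'<e}q_{e'}.$$
The first period of the block has holding cost $1$ and no setup cost. Period $i\ge2$ has setup cost $(q-i+1)\Lambda$ and no holding cost. Append a final period with deterministic cumulative demand $\Lambda\sum_eq_e$, holding cost $1$ and no setup cost.

Cumulative demand is nondecreasing and affine in the shocks, so Assumption 1 holds. Also $3n\le T\le3Bn+1$. Write $\Gamma=\sum_e((q_e-1)\Lambda-\bar w)$.

*The yes case.* Define $x$ by $(1-e^{-x})^n=1-\varepsilon$, so that $x=\log(n/\theta)+o(1)\in[0,\Lambda]$. Suppose $e$ is covered by its $i$-th triple. Use the level $G_e+(i-1)\Lambda+x$ in periods $1,\dots,i$ of its block, and $G_e+q_e\Lambda$ in the remaining ones. Meet the final demand exactly.

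A shortage occurs only if one of the $n$ chosen shocks exceeds $x$, so the plan is feasible by (7). The block costs at most $(q_e-1)\Lambda+x-\bar w+e^{-x}$. Hence

$$\mathrm{OPT}\le\Gamma+3n\log(n/\theta)+o(n)=O(n\log n).\tag{8}$$

*An arbitrary feasible plan.* In block $e$, let $i$ be the largest index such that nothing is produced in periods $2,\dots,i$. Assign $e$ to its $i$-th triple, denoted $v(e)$, and put $s_e=X_{e,1}-G_e-(i-1)\Lambda$.

The setups of the block cost at least $(q_e-i)\Lambda$. By Jensen's inequality, its holding cost is at least $(i-1)\Lambda+s_e-\bar w$. Avoiding a shortage in period $i$ requires $W_{v(e)}\le s_e$.

Let $d_v\le3$ be the number of elements assigned to $v$. Let $x_v$ be the minimum of $\Lambda$ and their values $s_e$. The plan then costs at least $\Gamma+\sum_vd_vx_v$.

Feasibility gives $\prod_v\mathbb P(W_v\le x_v)\ge1-\varepsilon$. There are at most $Bn$ triples, so (7) yields $\sum_ve^{-x_v}\le\theta+Bne^{-\Lambda}=\theta+o(1)$. By concavity of the logarithm,
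$$\sum_{d_v>0}\frac{d_v}{3n}\log\frac{3n\,e^{-x_v}}{d_v}\le\log\theta+o(1).$$
Therefore

$$\mathrm{cost}(X)\ge\Gamma+3n\log(n/\theta)+\sum_{d_v>0}d_v\log\frac3{d_v}-o(n).\tag{9}$$

The triples with $d_v=3$ are disjoint. If there are at most $(1-\zeta)n$ of them, then at least $3\zeta n$ elements are assigned to triples with $d_v\le2$. The sum in (9) is then at least $3\zeta n\log(3/2)$.

*Conclusion.* By (8) and (9), in the yes case every feasible plan within the ratio $1+c_1/\log T$ exhibits more than $(1-\zeta)n$ disjoint triples, for a small constant $c_1$. In the no case no plan does. This proves (a).

A 3SAT formula on $N$ variables reduces to an instance with $T\le N^a$, for a constant $a$. Take $\delta=c_1/(a\log N)$. For small $c$, the running time in (b) is $2^{O(\sqrt N)}$, which contradicts the hypothesis.

For (c), repeat the final period until there are $T'=2^{\lceil\sqrt N\rceil}$ periods. Bounds (8) and (9) are unchanged, and $c/\log\log T'\le c_1/(a\log N)$ for small $c$. A polynomial-time algorithm would again decide 3SAT in time $2^{O(\sqrt N)}$. ∎

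Since $\alpha=0$, these instances satisfy the modified Wagner–Whitin condition of Zhang et al. (2019).

## Appendix

**Proof of Proposition 1.** For $s>0$ and intercepts $c_1,\dots,c_n$, put
$$g(z)=s\log\sum_ie^{(a_i\cdot z+c_i)/s},\qquad p_i(z)=e^{(a_i\cdot z+c_i-g(z))/s},\qquad P_i=\mathbb Ep_i(Z).$$
Let $J$ be a random index with $\mathbb P(J=i\mid Z)=p_i(Z)$. Define
$$\iota=\log\frac{p_J(Z)}{P_J},\quad u(Z)=\mathbb E[\iota\mid Z],\quad v_i=\mathbb E[u(Z)\mid J=i],\quad I=\mathbb E\iota,\quad B=\mathbb E\operatorname{Var}(\iota\mid Z).$$

*Step 1: an information bound.* The number $I$ is the mutual information of $J$ and $Z$, so it is nonnegative. Since $\log P_i\ge\mathbb E\log p_i(Z)$,

$$I\le\mathbb E\log p_J(Z)-\sum_iP_i\,\mathbb E\log p_i(Z)=\frac{\mathbb E\,a_J\cdot(Z-\mathbb EZ)}s\le\frac Ms.\tag{10}$$

This holds for all intercepts.

*Step 2: a variance bound.* The law of $Z$ given $J=i$ is proportional to $e^{-V}$ times the law of $Z$, where $V=-\log p_i\ge0$. Differentiation gives
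$$\nabla^2V(z)=s^{-2}\operatorname{Cov}(a_J\mid Z=z),\qquad\nabla u(z)=s^{-1}\operatorname{Cov}(a_J,\iota\mid Z=z).$$
By Cauchy–Schwarz, (F3) applies with $q(z)=\operatorname{Var}(\iota\mid Z=z)$. Both $u$ and $q$ are bounded, because $p\log p$ and $p\log^2p$ are bounded on $(0,1]$. Averaging over $i$ gives

$$\mathbb E(v_J-u(Z))^2\le B.\tag{11}$$

*Step 3: moving the intercepts.* Start at $s_0=2^{-L}\tau$ with $c_i=b_i$. There $0\le g-f\le s_0\log n$. Let $s$ increase to $\tau$ while
$$\dot c_i=v_i+\log P_i.$$

The right side is continuous in $s$ and the intercepts. It grows at most linearly in the intercepts, since $0\le v_i\le\max_j\log(1/P_j)$ and $\log(1/P_j)\le-\mathbb E\log p_j(Z)$. So a solution exists on $[s_0,\tau]$. The boundedness noted in Step 2 justifies differentiating under expectations.

Along this solution,
$$s\,\frac{d}{ds}\log p_i=v_i-\log\frac{p_i}{P_i}-\dot g.$$
Since $\sum_i\dot p_i=0$, we obtain $\dot g(Z)=\mathbb E[v_J\mid Z]-u(Z)$. With $B'=\mathbb E\operatorname{Var}(v_J\mid Z)$, inequality (11) becomes $B'+\mathbb E\dot g^2\le B$.

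Moreover $\dot I=\mathbb E\sum_i\dot p_i\log(p_i/P_i)$. Hence

$$s\dot I=\mathbb E\operatorname{Cov}(\iota,v_J\mid Z)-B\le\frac{B+B'}2-B\le-\frac12\mathbb E\dot g^2.\tag{12}$$

*Step 4: summing over scales.* For $[r,2r]\subseteq[s_0,\tau]$, inequalities (12) and (10) give
$$\int_r^{2r}\mathbb E\dot g^2\,ds\le4r\,I(r)\le4M.$$
By Cauchy–Schwarz, $g$ moves by at most $2\sqrt{Mr}$ in $L^2$ on this interval. Summing over $r=\tau/2,\tau/4,\dots,s_0$ gives at most $2\sqrt{M\tau}/(\sqrt2-1)<4.9\sqrt{M\tau}$. Choosing $L$ with $s_0\log n\le0.1\sqrt{M\tau}$ completes the proof. ∎

**Proof of Proposition 2.** Write $f=\max_tZ_t$.

(a) Let $M=1+\mathbb E\max_t(Z_t-\mathbb EZ_t)$, so that $M\le2+\mathbb Ef$. By (F1), there is an absolute constant $\tau$ with $\mathbb Ee^{Z_t/\tau}\le3$ for all $t$. Proposition 1 approximates $f$ by $\kappa+\tau\log W$, where $W=\sum_t\pi_te^{Z_t/\tau}$ for a probability vector $\pi$.

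We have $((\log W)^+)^2\le W$ and $\tau\log W\ge\pi\cdot Z$. So $\tau\log W$ has second moment at most $C$, and $\operatorname{Var}f\le CM$.

As $\mathbb P(f\le1)\ge1/2$, Chebyshev's inequality gives $\mathbb Ef\le1+C\sqrt M$. Thus $M\le3+C\sqrt M$, and $M\le C$. Together with $\mathbb Ef\ge-1$, this proves (a).

(b) By monotone convergence, we may assume that $\varphi$ is a finite maximum, with slopes $a_i\in Q$. By (a), Proposition 1 applies with $M=C$. It gives $\kappa$ and a probability vector $\pi$ with
$$\mathbb E|\varphi(Z)-\kappa-\tau\log W|\le C\rho,\qquad W=\sum_i\pi_ie^{a_i\cdot Z/\tau}.$$

Draw slopes $q_1,\dots,q_k$ independently according to $\pi$, and let $\hat W=\frac1k\sum_je^{q_j\cdot Z/\tau}$. Put $\Theta=f-\sum_i\pi_i\,a_i\cdot Z$, so that $\mathbb E\Theta^2\le C$.

Given $Z$, each ratio $e^{q_j\cdot Z/\tau}/W$ has mean $1$ and is at most $e^{\Theta/\tau}$, by Jensen's inequality. Chebyshev's inequality gives
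$$\mathbb P(\hat W<W/2)\le\mathbb P(\Theta>1/\rho)+4e^{\rho^{-3}}/k\le C\rho^2.$$

We always have $\tau\log(W/\hat W)\le f-\frac1k\sum_jq_j\cdot Z$, and the right side has second moment at most $C$. By Cauchy–Schwarz,
$$\mathbb E\big(\tau\log(W/\hat W)\big)^+\le\tau\log2+C\rho.$$
In the other direction, $\mathbb E(\tau\log(\hat W/W))^+\le\tau\,\mathbb E(\hat W/W)=\tau$. Some choice of $q_1,\dots,q_k$ therefore has error at most $C\rho$. ∎

**Proof of Proposition 3.** Let $\rho=c\gamma\eta^3$ for a small absolute $c$. Take $\tau$ and $k$ from Proposition 2(b), and let $N=\lceil k^2/(\eta\rho^2)\rceil$. Write $f=\max_tZ_t$ and $f_U=\max_{t\in U}Z_t$.

*Step 1: slopes dominated by $\nu$.* For each nonempty $U$, apply Proposition 2(b) to $f_U$, whose slopes are unit vectors. We obtain a smooth convex function $g_U$ of at most $k$ coordinates in $U$, with $\mathbb E|f_U-g_U(Z)|\le C\rho$. Let $\pi^U$ be the uniform distribution on those coordinates. Every gradient of $g_U$ is a probability vector bounded coordinatewise by $k\pi^U$.

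We pack these distributions under $\nu$ greedily. At step $i$, let $U_i$ be the support of the residual $\nu-\sum_{l<i}\omega_l\pi^{U_l}$. Choose $\omega_i$ as large as possible, subject to the new residual being nonnegative and $\sum_{l\le i}\omega_l\le\eta$. Stop when this sum equals $\eta$.

Every step before the last removes a period from the support, so the process ends. Let $U$ be the last set. It lies in every $U_i$. Also $\nu(U)\ge1-\eta$, because all mass outside $U$ has been used.

Put $\varphi=\eta^{-1}\sum_i\omega_ig_{U_i}$. It is within $C\rho$ in $L^1$ of $\eta^{-1}\sum_i\omega_if_{U_i}$, which lies between $f_U$ and $f$. Its gradients are probability vectors bounded by $(k/\eta)\nu$.

Apply Proposition 2(b) again, now to $\varphi$. We obtain probability vectors $q_j\le(k/\eta)\nu$ and
$$G=\kappa+\tau\log\frac1k\sum_je^{q_j\cdot Z/\tau},\qquad\mathbb E(G-f)^++\mathbb E(f_U-G)^+\le C\rho.\tag{13}$$
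Here $G-\kappa$ lies between $\frac1k\sum_jq_j\cdot Z$ and $f$, and $\mathbb E|G|\le C$. Hence $|\kappa|\le C$.

*Step 2: sampling the periods.* Replace each $q_j\cdot Z$ in $G$ by its unbiased estimate
$$L_j=\frac1N\sum_{i=1}^N\frac{q_j(t_i)}{\nu(t_i)}Z_{t_i}.$$
Expectations now include $\mathbf t$. We have $\mathbb E(L_j-q_j\cdot Z)^2\le Ck/(\eta N)$. So the replacement changes $G$ in $L^1$ by at most
$$\mathbb E\max_j|L_j-q_j\cdot Z|\le Ck/\sqrt{\eta N}\le C\rho.$$

The new function equals $1+\gamma/2+\tau\log\sum_j\exp(w_{j0}+\sum_iw_{ji}Y_{t_i})$, where
$$w_{j0}=\frac{\kappa-1-\gamma/2}\tau-\log k,\qquad w_{ji}=\frac{r_{t_i}\,q_j(t_i)}{N\tau\,\nu(t_i)}\le\frac{40}k.$$
These coefficients lie in $[-N,N]$ when $c$ is small. Rounding them to multiples of $1/N$ changes every exponent by at most $(1+\sum_i|Y_{t_i}|)/N$, which has mean at most $7$. The resulting function $\tilde G$ therefore satisfies the inequality in (13), with a larger $C$.

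The event $H=\{\tilde G>1+\gamma/2\}$ belongs to $\mathcal H(\mathbf t)$. By Markov's inequality, the left side of (3) has mean at most $C\rho/\gamma$ over $\mathbf t$. It exceeds $\eta^2$ with probability at most $C\rho/(\gamma\eta^2)\le\eta/100$. ∎
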